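\documentclass[reqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,square,semicolon]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\cP{\mathcal{P}}
\def\one{\mathbf{1}}
\def\bs{\mathbf{s}}
\def\vh{\widehat v^{\pi}_{\mathrm{MIS}}}
\def\wh{\widehat w}

\title{A Short Proof of the Error Bound for Off-Policy Evaluation\\
with Marginalized Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation asks for the value of a policy $\pi$, given $n$
episodes logged under another policy $\mu$. For Markov decision processes
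with finitely many states and arbitrary actions, \citet{xie2019} proved that
a clipped marginalized importance sampling (MIS) estimator has mean-squared
error at most $\Sigma/n+\tilde O(n^{-1.5})$, where $\Sigma$ is an explicit
sum of one-step variances. We give a short proof of their theorem. It rests
on the fact that the estimated weights are exactly unbiased, even given the
current states of all the episodes. The proof uses one variance identity
twice. It needs no fictitious estimator, no union bound and no covariance
matrices. It also gives more: under a weaker condition on $n$, and without
clipping, MIS is unbiased and its mean-squared error is
\[
\Sigma/n+O(n^{-2}),
\]
with a nonnegative remainder and a smaller explicit constant.
\end{abstract}

\section{Introduction}

In \emph{off-policy evaluation} (OPE), one estimates the value of a target
policy from episodes generated by a behavior policy. Importance sampling
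\citep{precup2000} does so without bias, but its weights are products along
a trajectory, and their variance can be exponential in the horizon $H$.
Marginalized methods weight by a ratio of state distributions instead
\citep{liu2018}. For episodic problems, \citet{xie2019} estimate this ratio
recursively. Their main result, Theorem~4.1, bounds the mean-squared error
(MSE) of the resulting \emph{marginalized importance sampling} (MIS)
estimator. Its worst-case rate is within a factor of $H$ of the
Cram\'er--Rao bound of \citet{jiang2016}.

Their proof does not treat MIS directly. It introduces a \emph{fictitious}
estimator, which consults the true model whenever a state has too few
visits. The two estimators are compared by clipping and a union bound. The
means and variances of the fictitious estimates are then computed, and the
propagation of errors is controlled by a recursion for covariance matrices.
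Finally the threshold for ``too few'' is tuned. We know of no other proof of
the theorem. The finite-sample analyses of a related model-based estimator
by \citet{yin2020} and \citet{yin2021} keep the fictitious estimator.
\citet{kallus2020} compute the asymptotic variance of a different MIS
estimator, which averages the full products of ratios within each state.

We show that the detour is unnecessary. The MIS weights arise from two
operations: multiply by the action ratio, then average over the episodes in
the same state. Together they preserve conditional unbiasedness, however
small the visit counts are. The MSE therefore splits exactly into the desired
leading term and a remainder, and a crude bound on the remainder suffices.
Three short scalar lemmas replace the five lemmas, the corollary and the
auxiliary theorem of the original proof.

Several ingredients have precedents. Our variance identity is the
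counterpart, for the actual estimator, of Lemma~B.3 of \citet{xie2019}. The
idea of proving linear growth of the error by induction is from their
Theorem~B.1. The telescoping sum behind the identity is the martingale
decomposition of \citet[Lemma~3.1]{yin2021}. Such decompositions are standard
for particle methods \citep{delmoral2004}, where variance bounds linear in
the horizon are also known \citep{cerou2011}. That the marginal ratio is a
conditional expectation is used by \citet[Appendix~C]{xie2019} and studied by
\citet{liu2020}. Conditional unbiasedness of random weights is the notion of
proper weighting \citep{liu2001}. Exact unbiasedness is known for the
on-policy maximum likelihood value estimator in acyclic reward processes
\citep{grunewalder2011} and for the marginal particle filter
\citep{lai2022}. What we add is that the MIS weights are unbiased given the
visit counts, and that this yields the finite-sample theorem directly.

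Section~\ref{sec:bg} fixes the setting and Section~\ref{sec:mis} recalls the
estimator. Section~\ref{sec:theory} states the results and outlines the
argument, and Section~\ref{sec:con} concludes. The complete proofs are in the
appendix. They use no result from the papers above.

\section{Problem formulation}\label{sec:bg}

\paragraph{Symbols and notations.}
The Markov decision process has $S<\infty$ states, an arbitrary action space
and horizon $H$. An episode is $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$, and
the law of $(a_h,r_h,s_{h+1})$ given the past depends only on $h$, $s_h$ and
the policy. The law of $s_h$ is $d_h^\mu$ under the behavior policy $\mu$ and
$d_h^\pi$ under the target policy $\pi$, with $d_1^\mu=d_1^\pi$. Expectations
without a subscript are under $\mu$, and $\E_\pi[\,\cdot\mid s_h=s]$ refers
to running $\pi$ from state $s$ at step $h$. Put
\[
\rho_h=\frac{\pi_h(a_h|s_h)}{\mu_h(a_h|s_h)},\qquad
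w_h(s)=\frac{d_h^\pi(s)}{d_h^\mu(s)},\qquad
V_h^\pi(s)=\E_\pi\Big[\sum_{t=h}^H r_t\Bigm| s_h=s\Big],\qquad
V^\pi_{H+1}=0 .
\]
We prepend a step $0$ with one dummy state $s_0$, at which
$d_0^\pi=d_0^\mu=\rho_0=1$ and $r_0=0$.

\paragraph{Problem setup.}
We observe $n$ independent episodes under $\mu$, marked by superscripts
$(i)$, and we know both policies. The quantity to estimate is
$v^\pi=\E_\pi[\sum_{h=1}^H r_h]=V_0^\pi(s_0)$. The leading term of the error
is given by
\[
\Sigma=\sum_{h=0}^H\sum_s\frac{d_h^\pi(s)^2}{d_h^\mu(s)}\,\Gamma_h(s),
\qquad\text{where}\quad
\Gamma_h(s)=\Var\big[\rho_h\big(r_h+V_{h+1}^\pi(s_{h+1})\big)\bigm|s_h=s\big].
\]

\paragraph{Assumptions.}
We work throughout under the assumptions of \citet{xie2019}.
\begin{itemize}
\item[A1.] For $1\le h\le H$, the reward $r_h$ has mean in $[0,R_{\max}]$ and
variance at most $\sigma^2$ given $(s_h,a_h,s_{h+1})$, and
$0\le V_h^\pi\le V_{\max}$.
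\item[A2.] The ratios are bounded:
$\tau_a=\sup_{h,s,a}\pi_h(a|s)/\mu_h(a|s)$ and $\tau_s=\max_{h,s}w_h(s)$ are
finite.
\end{itemize}
Note that $\tau_a,\tau_s\ge1$. By A2, a state with $d_h^\mu(s)=0$ also has
$d_h^\pi(s)=0$, and we discard such states at step $h$. Since multiplying by
$\rho_h$ changes the law of $a_h$ from $\mu$ to $\pi$, we have
\begin{align}
\E\big[\rho_h\big(r_h+V_{h+1}^\pi(s_{h+1})\big)\bigm|s_h\big]
 &=V_h^\pi(s_h),\label{eq:bellman}\\
\E\big[w_h(s_h)\rho_h\bigm|s_{h+1}\big]
 &=w_{h+1}(s_{h+1}),\label{eq:flow}\\
\Gamma_h(s)
 &\le\tau_a\,\E_\pi\big[\big(r_h+V_{h+1}^\pi(s_{h+1})\big)^2\bigm|s_h=s\big].
 \label{eq:gamma}
\end{align}
The first line is the Bellman equation. The second is the identity
$\E[w_h(s_h)\rho_h\one(s_{h+1}=s)]=d_{h+1}^\pi(s)$ divided by
$d_{h+1}^\mu(s)$. The third bounds a variance by a second moment and uses
$\rho_h^2\le\tau_a\rho_h$.

\section{The Marginalized Importance Sampling Estimator}\label{sec:mis}

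Let $n_h(s)$ be the number of episodes with $s_h^{(i)}=s$. Let
$\widehat P_{h+1}^\pi(s'|s)$ and $\widehat r_h^\pi(s)$ be the averages of
$\rho_h^{(i)}\one(s_{h+1}^{(i)}=s')$ and of $\rho_h^{(i)}r_h^{(i)}$ over these
episodes, or zero if there are none. The estimator of \citet{xie2019} is
\[
\vh=\sum_{h=1}^H\sum_s\widehat d_h^\pi(s)\,\widehat r_h^\pi(s),
\qquad
\widehat d_1^\pi(s)=\frac{n_1(s)}{n},
\qquad
\widehat d_{h+1}^\pi(s')=\sum_s\widehat P_{h+1}^\pi(s'|s)\,\widehat d_h^\pi(s).
\]

We rewrite it in terms of weights, much as in their Algorithm~1. Let
$\wh_h(s)=n\widehat d_h^\pi(s)/n_h(s)$, or zero if $n_h(s)=0$, and let
$\wh_0=1$. Episode $i$ carries the weight $W_h^{(i)}=\wh_h(s_h^{(i)})$, so
$W_0^{(i)}=W_1^{(i)}=1$. Substituting the definitions of $\widehat r^\pi$ and
$\widehat P^\pi$ gives
\begin{gather}
n\,\vh=\sum_{h=1}^H\sum_{i=1}^n W_h^{(i)}\rho_h^{(i)}r_h^{(i)},
\label{eq:value}\\
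n\,\widehat d_{h+1}^\pi(s)=n_{h+1}(s)\,\wh_{h+1}(s)
=\sum_{i:\,s_{h+1}^{(i)}=s}W_h^{(i)}\rho_h^{(i)}
\qquad(0\le h<H).\label{eq:average}
\end{gather}
In words, the new weight of an episode is the average of $W_h\rho_h$ over all
the episodes that arrive in the same state. Equation~\eqref{eq:average} also
holds at an unvisited state, where all three expressions vanish. Such a state
receives no estimated mass, so the missing estimates of its reward and
transitions are never used.

\section{Theoretical Analysis of the MIS Estimator}\label{sec:theory}

A case that can be solved by hand shows what to expect.

\begin{example}[One state]\label{ex:one}
Let $S=1$. Suppose that $\pi$ always plays an action that $\mu$ plays with
probability $1/\tau_a$, and that the only reward is $r_H=1$. Then
$\vh=\prod_{h=1}^H\big(\frac1n\sum_i\rho_h^{(i)}\big)$ is a product of
independent factors of mean one. Here $\Sigma=H(\tau_a-1)$, and
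\[
\E[(\vh-v^\pi)^2]=\Big(1+\frac{\tau_a-1}{n}\Big)^H-1
\ \ge\ \frac{\Sigma}{n}+\binom H2\frac{(\tau_a-1)^2}{n^2}.
\]
The exponential growth in $H$ disappears once $n$ is of order $H\tau_a$.
\end{example}

The general case is similar, with the expected visit count in place of $n$.

\begin{theorem}\label{thm:main}
For every $n\ge1$ we have $\E[\vh]=v^\pi$. If
\begin{equation}\label{eq:n}
n\,d_h^\mu(s)\ge4h\tau_a
\qquad\text{whenever } 2\le h\le H \text{ and } d_h^\pi(s)>0,
\end{equation}
then
\[
\frac{\Sigma}{n}\ \le\ \E[(\vh-v^\pi)^2]\ \le\ \frac{\Sigma}{n}
+\frac{9\,\tau_a^2\tau_s^2SH^2(\sigma^2+R_{\max}^2+V_{\max}^2)}{n^2}.
\]
\end{theorem}

\begin{corollary}[Theorem 4.1 and Corollary 1 of \citealp{xie2019}]
\label{cor:xie}
Let $\cP$ be the projection onto any closed interval containing $v^\pi$, such
as $[0,V_{\max}]$ or $[0,HR_{\max}]$, and let $d_m=\min_{h,s}d_h^\mu(s)$.
Suppose that
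\[
n>\max\Big\{\frac{16\log n}{d_m},\
\frac{4t\tau_a\tau_s}{\min_{h,s}\max\{d_h^\pi(s),d_h^\mu(s)\}}\Big\}
\qquad\text{for } t=2,\dots,H .
\]
Then
\[
\E[(\cP\vh-v^\pi)^2]\le
\frac{\Sigma}{n}\bigg(1+\sqrt{\frac{16\log n}{n\,d_m}}\bigg)
+\frac{19\,\tau_a^2\tau_s^2SH^2(\sigma^2+R_{\max}^2+V_{\max}^2)}{n^2}.
\]
The same MSE is also at most
$\frac4n\tau_a\tau_s(H\sigma^2+H^3R_{\max}^2)$.
\end{corollary}

Three comments on these statements are in order.

\medskip\noindent\textbf{Comparison with the original bound.}
Theorem~\ref{thm:main} removes the clipping, the logarithmic condition on $n$
and the factor multiplying $\Sigma/n$. It also shows that the leading term
cannot be lowered for the unclipped estimator. By Example~\ref{ex:one}, the
order $\tau_a^2H^2/n^2$ of its remainder is attained.

\medskip\noindent\textbf{Bias.}
\citet[Section~4.1]{xie2019} introduce the fictitious estimator to remove a
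bias that they attribute to unvisited states. The estimates $\widehat P^\pi$
and $\widehat r^\pi$ are indeed biased, but $\widehat d^\pi$ and $\vh$ are not.

\medskip\noindent\textbf{Scope.}
Like the original theorem, ours does not cover the variant that normalizes
$\widehat d_h^\pi$. Nor does it cover the estimator of \citet{yin2020}, which
can put mass on an unvisited state-action pair.

\subsection{Proof Sketch}

The proof follows a single quantity, the total squared error of the weights
in a state:
\begin{equation}\label{eq:D}
D_h(s)=\E\big[n_h(s)\,\big(\wh_h(s)-w_h(s)\big)^2\big].
\end{equation}

\noindent\textbf{Averaging preserves the mean.}
Given the states of all the episodes at step $h$, the weight $W_h^{(i)}$ has
mean $w_h(s_h^{(i)})$ (Lemma~\ref{lem:weights}).

\medskip\noindent\textbf{The variance splits exactly.}
The error telescopes into uncorrelated Bellman residuals. As the weights are
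conditionally unbiased, the MSE equals
$\Sigma/n+n^{-2}\sum_{h,s}D_h(s)\Gamma_h(s)$ (Lemma~\ref{lem:variance}). The
leading term thus appears without any concentration of the counts.

\medskip\noindent\textbf{The same identity bounds the remainder.}
The estimate $\widehat d_h^\pi(s)$ is itself an MIS estimator, for an
indicator reward and a shorter horizon. Its variance is therefore known in
terms of $D_t$ for $t<h$. That variance controls $D_h(s)$ unless $n_h(s)$
falls below half its mean, an event rare enough to offset the trivial bound
$\tau_a^{h-1}$ on the weights (Lemma~\ref{lem:propagation}).

\section{Conclusions}\label{sec:con}

The error bound of \citet{xie2019} can be proved by working with the MIS
estimator itself. Its weights are conditionally unbiased, so its MSE has an
exact formula, and a second use of that formula bounds the remainder. The
clipping and the term of order $n^{-1.5}$ in the original statement are not
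needed.

\clearpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{A concentration inequality}

We need one case of the bound of \citet{chernoff1952}. If $N$ is binomial
with $n$ trials and mean $\lambda$, then Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\P[N<\lambda/2]\le2^{\lambda/2}\,\E[2^{-N}]
=2^{\lambda/2}\Big(1-\frac{\lambda}{2n}\Big)^n
\le(2/e)^{\lambda/2}\le e^{-\lambda/8}.
\end{equation}

\section{Theoretical analysis of the marginalized IS estimator}

Write $\bs_h=(s_h^{(1)},\dots,s_h^{(n)})$. This vector determines all the
counts $n_h(s)$.

\begin{lemma}[Conditional unbiasedness of the weights]\label{lem:weights}
For $1\le h\le H$ and every $i$,
\[
0\le W_h^{(i)}\le\tau_a^{h-1}
\qquad\text{and}\qquad
\E[W_h^{(i)}\mid\bs_h]=w_h(s_h^{(i)}).
\]
\end{lemma}

\begin{proof}
Both claims hold for $h=1$. Assume them for some $h<H$. By the Markov
property, $W_h^{(j)}$ is independent of $(\rho_h^{(j)},\bs_{h+1})$ given
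$\bs_h$. Hence, for every $j$,
\[
\E\big[W_h^{(j)}\rho_h^{(j)}\bigm|\bs_{h+1}\big]
=\E\big[w_h(s_h^{(j)})\rho_h^{(j)}\bigm|\bs_{h+1}\big]
=w_{h+1}(s_{h+1}^{(j)}),
\]
where the last step uses the independence of the episodes and
\eqref{eq:flow}. Also $0\le W_h^{(j)}\rho_h^{(j)}\le\tau_a^h$. By
\eqref{eq:average}, $W_{h+1}^{(i)}$ is the average of these products over the
$j$ with $s_{h+1}^{(j)}=s_{h+1}^{(i)}$. This set of indices is determined by
$\bs_{h+1}$, so both claims pass to the average.
\end{proof}

\begin{lemma}[Variance identity]\label{lem:variance}
For every $n\ge1$ we have $\E[\vh]=v^\pi$ and, with $D_h$ as in \eqref{eq:D},
\[
n^2\,\Var[\vh]
=\sum_{h=0}^H\sum_s\big(n\,d_h^\pi(s)w_h(s)+D_h(s)\big)\,\Gamma_h(s).
\]
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:average} by $V_{h+1}^\pi(s)$ and summing over $s$ gives
\[
\sum_iW_h^{(i)}\rho_h^{(i)}V_{h+1}^\pi(s_{h+1}^{(i)})
=\sum_iW_{h+1}^{(i)}V_{h+1}^\pi(s_{h+1}^{(i)})\qquad(0\le h<H).
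\]
So the value functions telescope in the next sum. With \eqref{eq:value},
$V_0^\pi(s_0)=v^\pi$ and $V_{H+1}^\pi=0$, we get
\[
n(\vh-v^\pi)=\sum_{h=0}^H\sum_{i=1}^nW_h^{(i)}\xi_h^{(i)},
\qquad
\xi_h=\rho_h\big(r_h+V_{h+1}^\pi(s_{h+1})\big)-V_h^\pi(s_h).
\]
Condition on all states up to step $h$ and all actions and rewards before
step $h$. This fixes the weights $W_h^{(i)}$ and the terms of the earlier
steps. It leaves $\xi_h^{(1)},\dots,\xi_h^{(n)}$ independent, with mean zero
by \eqref{eq:bellman} and with variances $\Gamma_h(s_h^{(i)})$. The terms of
the double sum are therefore centered and uncorrelated. Thus $\E[\vh]=v^\pi$
and
\[
n^2\,\Var[\vh]=\sum_{h=0}^H\sum_s\E\big[n_h(s)\wh_h(s)^2\big]\,\Gamma_h(s).
\]
Now expand the square of $\wh_h=w_h+(\wh_h-w_h)$. The cross term has mean
zero by Lemma~\ref{lem:weights} (trivially if $h=0$), so
$\E[n_h(s)\wh_h(s)^2]=n\,d_h^\mu(s)w_h(s)^2+D_h(s)$. Since
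$d_h^\mu w_h=d_h^\pi$, this is the claim.
\end{proof}

\begin{lemma}[Error propagation]\label{lem:propagation}
Under \eqref{eq:n}, for $0\le h\le H$ and every $s$,
\[
D_h(s)\le8h\tau_a\tau_s\,w_h(s)
\qquad\text{and}\qquad
n\,d_h^\pi(s)w_h(s)+D_h(s)\le3n\tau_s\,d_h^\pi(s).
\]
\end{lemma}

\begin{proof}
If $h\le1$, all the weights equal $1=w_h$. If $w_h(s)=0$, then $\wh_h(s)=0$
almost surely by Lemma~\ref{lem:weights}. In both cases $D_h(s)=0$ and both
bounds hold. Otherwise \eqref{eq:n} gives $8h\tau_a\le2n\,d_h^\mu(s)$, so the
first bound implies the second. We prove the first, assuming by induction
that both hold at all steps $t<h$.

Abbreviate $N=n_h(s)$, $\lambda=n\,d_h^\mu(s)$, $\wh=\wh_h(s)$ and
$w=w_h(s)$. Splitting according to whether $N\ge\lambda/2$,
\begin{equation}\label{eq:split}
D_h(s)\le\frac2\lambda\,\E\big[(N\wh-Nw)^2\big]
+\frac\lambda2\,\E\big[(\wh-w)^2\,\one(0<N<\lambda/2)\big].
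\end{equation}

\emph{First term.}
By \eqref{eq:value} and \eqref{eq:average}, $N\wh/n$ is the MIS estimator for
the problem with horizon $h-1$ whose only reward is $r_{h-1}=\one(s_h=s)$.
The weights do not depend on the rewards, so that problem has the same $D_t$
for $t<h$. Its value function is $f_t(x)=\P_\pi[s_h=s\mid s_t=x]$. The
quantity squared in \eqref{eq:gamma} now lies in $[0,1]$ and has mean
$f_t(x)$ under $\pi$, so the one-step variances are at most $\tau_af_t(x)$.
Lemma~\ref{lem:variance} and the induction hypothesis give
\[
\Var[N\wh]\le\sum_{t=0}^{h-1}\sum_x3n\tau_s\,d_t^\pi(x)\cdot\tau_af_t(x)
=3h\tau_a\tau_s\,n\,d_h^\pi(s)=3h\tau_a\tau_s\,\lambda w .
\]
By Lemma~\ref{lem:weights}, $Nw=\E[N\wh\mid\bs_h]$, so
$\E[(N\wh-Nw)^2]\le\Var[N\wh]$. The first term of \eqref{eq:split} is
therefore at most $6h\tau_a\tau_sw$.

\emph{Second term.}
On $\{N>0\}$, Lemma~\ref{lem:weights} gives
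$\E[(\wh-w)^2\mid\bs_h]\le\E[\wh^2\mid\bs_h]\le\tau_a^{h-1}w$. We have
$\lambda\ge4h\tau_a\ge8$, and $\lambda e^{-\lambda/8}$ decreases on
$[8,\infty)$. So by \eqref{eq:chernoff} the second term is at most
\[
\frac\lambda2\,e^{-\lambda/8}\,\tau_a^{h-1}w
\le2h\big(\tau_ae^{-\tau_a/2}\big)^hw\le2hw,
\]
because $xe^{-x/2}\le2/e<1$ for all $x$. As $\tau_a\tau_s\ge1$, the two terms
add up to at most $8h\tau_a\tau_sw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:variance}, $\vh$ is unbiased. Since $D_0=D_1=0$, the same
lemma gives
\[
\E[(\vh-v^\pi)^2]-\frac\Sigma n
=\frac1{n^2}\sum_{h=2}^H\sum_sD_h(s)\,\Gamma_h(s)\ \ge\ 0 .
\]
Lemma~\ref{lem:propagation} gives $D_h(s)\le8h\tau_a\tau_s^2$. By
\eqref{eq:gamma} and A1,
\[
\Gamma_h(s)\le\tau_a\big(\sigma^2+(R_{\max}+V_{\max})^2\big)
\le2\tau_a(\sigma^2+R_{\max}^2+V_{\max}^2).
\]
The upper bound follows, because
$\sum_{h=2}^H16h=9H^2-(H-4)^2\le9H^2$.
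\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xie}]
We have $\max\{d_h^\pi(s),d_h^\mu(s)\}\le\tau_sd_h^\mu(s)$, so the second
condition on $n$, taken at $t=h$, implies \eqref{eq:n}. Projection onto an
interval containing $v^\pi$ cannot increase the distance to $v^\pi$. The
first bound now follows from Theorem~\ref{thm:main}.

For the second bound, the mean of $r_h+V_{h+1}^\pi(s_{h+1})$ given
$(s_h,a_h,s_{h+1})$ lies in $[0,HR_{\max}]$. Hence
$\Gamma_0\le H^2R_{\max}^2$, and
$\Gamma_h\le\tau_a(\sigma^2+H^2R_{\max}^2)$ by \eqref{eq:gamma}.
Lemmas~\ref{lem:variance} and~\ref{lem:propagation} then give
\[
n\,\E[(\vh-v^\pi)^2]
\le H^2R_{\max}^2+3H\tau_a\tau_s(\sigma^2+H^2R_{\max}^2)
\le4\tau_a\tau_s(H\sigma^2+H^3R_{\max}^2).\qedhere
\]
\end{proof}

\end{document}
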